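\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}

\title{Optimal classification in linear panel data models\\ with latent groups and weak instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately latent group memberships can be estimated in a linear panel data model with endogenous regressors. Each of $N$ units has its own unknown first stage and error distribution, and is observed for $T$ independent periods. Let $R^*$ be the error rate of an oracle that knows the data-generating process, and let $\lambda$ be the concentration parameter of a single unit. We show that the best attainable number of misclassified units is $NR^*+\lambda^{-2}$, up to factors $e^{o(T)}$ and $T^{o(1)}$ on the two terms. One estimator attains this bound uniformly over all patterns of heterogeneity. If no kind of unit is rare, it classifies every unit correctly at the oracle's sharp threshold $T=(\log N)/C$, where $C$ is a Chernoff information, even when $\lambda$ is nearly as small as $N^{-1/2}$. Neither threshold can be lowered. Two-stage estimators can need $\lambda$ of order $\log N$ for the same task.
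\end{abstract}

\section{Introduction}

This paper asks how many units must be misclassified in a linear panel data model with latent groups and endogenous regressors, and how strong the instrumental variables (IVs) have to be. We derive lower bounds for all estimators. We then construct an estimator that attains them without a model for the first stage or the errors.

The question comes from Choi and Okui (2024). They show that minimizing a pooled generalized method of moments (GMM) criterion over coefficients and memberships fails, and they study five substitutes. Four of these classify a unit by its sample moments with the IVs, and differ in how much first-stage heterogeneity they allow. The fifth ignores endogeneity and classifies by least squares. In their simulations, the fifth is the most accurate method in three designs and the least accurate in the remaining one. Thus, variation in the regressors that is not due to the IVs can be very informative about memberships, and it can also mislead. Their results do not say how to use it safely, or how much could be gained. Their theory for the two-stage estimators also requires the IVs to be strong for every unit.

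Our answer involves two numbers. The first is the error rate $R^*$ of an oracle that knows the coefficients and the population distribution of first stages and error laws in every group. The second is the concentration parameter $\lambda$ of one unit, which is $T$ times its squared first-stage strength. The best attainable number of misclassified units is
\begin{equation}\label{eq:law}
NR^*+\lambda^{-2},
\end{equation}
truncated at $N$, up to a factor $e^{o(T)}$ on the first term and $T^{o(1)}$ on the second. The first term is unavoidable in every design. The second is the worst-case cost of not knowing the design. Its order depends neither on the number of groups nor on how the first stage and the endogeneity vary across units. Theorem \ref{thm:main} gives the upper bound, and Theorems \ref{thm:oracle} and \ref{thm:weak} give the lower bounds.

The second term is caused by kinds of units that are too rare for their IV moments to be informative. When there are none, Theorem \ref{thm:exact} shows that all $N$ units are classified correctly if, up to small margins,
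\begin{equation}\label{eq:phase}
T>\frac{\log N}{C}\qquad\text{and}\qquad \lambda\gg N^{-1/2}.
\end{equation}
Here $C$ is the smallest Chernoff information between units in different groups. Even the oracle needs the first condition, and no estimator can dispense with the second. Exact classification is therefore possible when every unit's first-stage statistic is indistinguishable from noise, and when most units have no first stage at all. We give a design satisfying \eqref{eq:phase} in which each of the five existing methods misclassifies a fixed share of the sample.

The estimator gives the two sources of information different jobs. It uses all but a vanishing share of the periods to collect units with similar empirical distributions into blocks. A block is not a group: a group may consist of many blocks that look nothing alike. The remaining periods are used to minimize a jackknife GMM criterion over the coefficients and over memberships that are constant within blocks. Endogenous variation thus decides only which units are pooled, and the IVs decide which group each pool belongs to. Kmeans and GMM can be combined after all, once the memberships are restricted in this way.

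The results have three limitations. First, observations are independent over time given the unit's distribution, whereas Choi and Okui allow mixing and time-varying group effects. Second, the distribution-free bound matches the oracle only in the exponent, so it is informative when $R^*$ is exponentially small in $T$. For normal data we remove this restriction and obtain a constant multiple of $NR^*$ for every $T\ge3$. Third, the tuning of the blocks is chosen for the proofs, and we make no claim about its finite-sample performance.

\subsection*{Related literature}

Bonhomme and Manresa (2015) develop Kmeans estimation of grouped panel models. Su, Shi, and Phillips (2016), Mehrabani (2023), and Choi and Okui (2024) allow endogenous regressors and prove consistent classification with strong IVs. Dzemski and Okui (2024) construct confidence sets for memberships. Rivero (2023) shows that group-specific variances help classification. To our knowledge, this literature contains no optimality result for classification with endogenous regressors, and no consistency result for memberships when $\lambda$ is bounded.

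The role of Chernoff information in clustering is known. Dreveton et al.\ (2024) prove a general lower bound when each cluster is a single distribution, and attain it in parametric families. Lee et al.\ (2025) obtain nearly optimal rates for mixtures of finite Markov chains. Wang et al.\ (2019) allow each cluster to contain several nearby distributions and prove exponential consistency. In these papers, clusters are defined by similarity of distributions. Here, groups are defined by a moment condition, and similarity does not identify them.

Several tools are borrowed. The jackknife criterion follows Angrist, Imbens, and Krueger (1999) and Newey and Windmeijer (2009). With known groups and unit-specific first stages, $N\lambda^2\to\infty$ corresponds to the many weak IV threshold of Chao and Swanson (2005) and Mikusheva and Sun (2022). Comparison with an oracle that knows the distribution of types goes back to Robbins (1956). Blum and Mitchell (1998) and Ignatiadis et al.\ (2023) use one part of a unit's data to supervise a rule based on another part. Labeling estimated clusters is familiar in semi-supervised learning (Rigollet, 2007), and our blocks adapt the mode-seeking graph of Koontz, Narendra, and Fukunaga (1976). The proof of Theorem \ref{thm:weak} uses the random-sign argument in Ingster and Suslina (2003).

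\paragraph{Organization of the paper}
Section \ref{sec:model} sets out the model. Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:est} presents the estimator and the main theorems. Section \ref{sec:ext} treats fixed effects and short panels, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

We observe $w_{it}=(y_{it},x_{it}',z_{it}')'\in\mathbb R^p$ for $i=1,\dots,N$ and $t=1,\dots,T$. There are $d$ regressors $x_{it}$ and $m$ IVs $z_{it}$, and
\[
y_{it}=x_{it}'\beta^0_{g_i^0}+u_{it},\qquad g_i^0\in\{1,\dots,G\},\quad G\ge2.
\]
Let $P_i$ be the distribution of $w_{it}$. It describes the first stage of unit $i$, its degree of endogeneity, and every other feature of its errors. We call $(g_i^0,P_i)$ the \emph{type} of the unit, and the distribution $F$ of types the \emph{design}. Let $\cP_g$ be the set of distributions that occur in group $g$, and let $M_P=\E_P[zx']$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

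\begin{assumption}\label{as:model}
For some $\kappa\ge1$ and $\pi>0$:
\begin{enumerate}[label=(\alph*)]
\item Types are independent draws from $F$. Given the types, the $w_{it}$ are independent over $i$ and $t$, and $w_{it}\sim P_i$.
\item For all $g$ and $P\in\cP_g$, we have $\E_P[z(y-x'\beta_g^0)]=0$, $\E_P\|z(y,x')\|^2\le\kappa$, and $\|M_P\|_2\le\kappa\pi$.
\item For all $g\ne g'$, we have $\|\beta^0_g\|\le\kappa$, $\|\beta_g^0-\beta_{g'}^0\|\ge1/\kappa$, and $\Pr(g_i^0=g)\ge1/\kappa$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:class}
The sets $\cP_g$ lie in a class $\cP$ that is totally bounded in the total variation distance $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$.
\end{assumption}

The number $\pi$ is the scale of the first stage, and
\[
\lambda\equiv T\pi^2 .
\]
A type or unit is \emph{relevant} if $\|M_Pb\|\ge\pi\|b\|$ for all $b$. The signs and directions of the first stages are unrestricted. Assumption \ref{as:class} holds, for example, for a tight family of uniformly H\"older densities, and for a compact parametric family with densities continuous in the parameter. Discrete variables and heavy tails are allowed.

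Limits are taken along arbitrary sequences with $N,T\to\infty$. The design, $\beta^0$, and $\pi$ may change along the sequence, while $G$, $d$, $m$, $\kappa$, and $\cP$ stay fixed. The results are therefore uniform over designs. The letter $c$ denotes positive constants that depend only on $(G,d,m,\kappa)$.

For an estimator $\hat\gamma=\{\hat g_i\}$ of $\gamma^0=\{g_i^0\}$, the number of misclassified units is
\[
D=D(\hat\gamma,\gamma^0)\equiv\min_\sigma\#\{i:\hat g_i\ne\sigma(g_i^0)\},
\]
where $\sigma$ ranges over permutations of the labels. The oracle error rate is
\[
R^*\equiv\E\bigl[1-\max_g\Pr(g_i^0=g\mid w_{i1},\dots,w_{iT})\bigr].
\]
For distributions with densities $f$ and $f'$, the Chernoff information is $C(P,P')=\sup_{0<s<1}\{-\log\int f^sf'^{\,1-s}\}$. We set
\[
C\equiv\inf\{C(P,P'):P\in\cP_g,\ P'\in\cP_{g'},\ g\ne g'\}.
\]
Because $C$ compares entire distributions, it can stay away from zero as $\pi\to0$.

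\section{Limits on classification}\label{sec:lower}

This section shows that both terms in \eqref{eq:law} are necessary, and that existing estimators can be far from this bound.

\subsection{The oracle bound}

The first result is a standard Bayes bound. We state it for a general summary of each unit's data.

\begin{theorem}\label{thm:oracle}
Suppose that Assumption \ref{as:model}(a) holds. Let $X_i=X(w_{i1},\dots,w_{iT})$ and $R=\E[1-\max_g\Pr(g_i^0=g\mid X_i)]$. Every estimator based on $X_1,\dots,X_N$, including one that uses $F$, satisfies
\[
\Pr(D\le NR/4)\le G!\,e^{-NR/4}.
\]
In particular, the bound holds with $R=R^*$ for every estimator.
\end{theorem}

\subsection{The cost of weak instruments}

The oracle knows which distributions belong to which group. A researcher must learn this from the IVs.

\begin{theorem}\label{thm:weak}
Let $d=m=1$, let $\kappa$ be large enough given $G$, and suppose that $\lambda\to0$. There are two sequences of designs, $F_1$ and $F_2$, that satisfy Assumptions \ref{as:model}--\ref{as:class} with the same $\beta^0$, in which every type is relevant and normal and $R^*\le(G+1)e^{-T}$, such that every estimator satisfies
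\[
\liminf\ \max_{j=1,2}\ {\Pr}_{F_j}\Bigl(D\ge\frac14\min\Bigl\{\frac N{G+1},\frac1{120\lambda^2}\Bigr\}\Bigr)\ge\frac38 .
\]
If $N\lambda^2\to0$, both designs eventually satisfy Assumption \ref{as:thick} below.
\end{theorem}

With $T\ge2\log N$, the oracle makes no error in these designs with probability approaching one. A researcher can also see that a certain set of units differs from all the others. However, with fewer than about $\lambda^{-2}$ such units, their IV moments do not reveal their coefficient.

\subsection{Existing estimators do not attain the bounds}\label{sec:example}

Let $d=m=1$ and $(\beta_1^0,\beta_2^0)=(1,-1)$, and consider
\begin{equation}\label{eq:example}
x_{it}=\Pi_iz_{it}+v_{it},\qquad u_{it}=\tau_iv_{it}+e_{it},\qquad (z_{it},v_{it},e_{it})'\sim\mathcal N(0,I_3).
\end{equation}
The variables $g_i^0\in\{1,2\}$, $\Pi_i\in\{-\pi,\pi\}$, and $\tau_i\in\{-2,2\}$ are independent and uniform, and $\pi\le1$.

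Choi and Okui (2024) study two-stage estimators with homogeneous, grouped, and unit-specific first stages, and a reduced-form estimator. Apart from additive constants, all four objective functions depend on the data only through the \emph{IV moments} $X_i=\sum_t(z_{it}^2,z_{it}x_{it},z_{it}y_{it})$. Their fifth estimator minimizes $\sum_{i,t}(y_{it}-x_{it}\beta_{g_i})^2$.

\begin{theorem}\label{thm:example}
In design \eqref{eq:example}:
\begin{enumerate}[label=(\alph*)]
\item Every estimator based on the IV moments satisfies $\Pr(D\le n)\le2e^{-n}$, where $n=Ne^{-c(1+\lambda)}$ and $c$ is an absolute constant.
\item If $\pi\to0$, the estimator that ignores endogeneity has $D/N\ge1/4-o_p(1)$.
\item $C\ge\frac12\log2$ and $R^*\le2^{1-T/2}$.
\end{enumerate}
\end{theorem}

The first four estimators thus need $\lambda$ of order $\log N$ for exact classification. If $\lambda$ is bounded, all five misclassify a fixed share of the units, although the oracle needs only about $2\log_2N$ periods.

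\section{An estimator that attains the bounds}\label{sec:est}

We first analyze GMM estimation for a given partition of the units into blocks, and then construct the partition.

\subsection{Kmeans GMM over blocks}

Hold out the last $L\ge2$ periods. Suppose that the units have been partitioned into $\hat K$ nonempty blocks using only the first $T_0=T-L$ periods. Define
\[
\ell_i(b)=\frac1{L(L-1)}\sum_{\substack{s,t>T_0\\ s\ne t}}(y_{is}-x_{is}'b)\,z_{is}'z_{it}\,(y_{it}-x_{it}'b).
\]
The \emph{block GMM estimator} $(\hat\beta,\hat\gamma)$ solves
\begin{equation}\label{eq:est}
\min_{\beta,\gamma}\ \sum_{i=1}^N\ell_i(\beta_{g_i})\quad\text{subject to $\|\beta_g\|\le\kappa$ and $g_i$ constant within each block.}
\end{equation}

Let $\cF$ be the $\sigma$-field generated by the types and the first $T_0$ periods. Then
\[
\E[\ell_i(b)\mid\cF]=\|M_{P_i}(\beta^0_{g_i^0}-b)\|^2 .
\]
This is nonnegative, so errors for different units cannot cancel as they do in the pooled criterion. Dropping the terms with $s=t$ removes a bias that would dominate when $\lambda$ is small.

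The \emph{impurity} $U$ of the partition is the smallest number of units that must be deleted for each block to lie within one true group. Let $\varrho$ be the smallest share of relevant units in a block, and let $d_H$ be the Hausdorff distance between sets of coefficients.

\begin{theorem}\label{thm:block}
Suppose that Assumption \ref{as:model} holds, and let $\omega=(L\pi^2)^{-1}+(L\pi^2)^{-2}$. On the event that $\varrho>0$ and every group has at least $N/(2\kappa)$ units,
\[
\E\bigl[D+N\,d_H(\hat\beta,\beta^0)^2\bigm|\cF\bigr]\le c\Bigl(\frac U\varrho+\frac{\hat K\omega}{\varrho^2}\Bigr).
\]
\end{theorem}

The theorem holds for all $N$ and $T$. Taking each unit as a block gives $U=0$ but $\hat K=N$, and the bound is then useful only if $\lambda$ is large. We need very few blocks whose impurity is nevertheless close to $NR^*$.

\subsection{Construction of the blocks}\label{sec:blocks}

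Fix partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathbb R^p$ that together generate the Borel sets, where $\mathcal A_J$ has $J$ bins and refines $\mathcal A_{J-1}$. Set
\[
J=\lceil\sqrt{\log T}\rceil,\qquad L=\lceil T/J\rceil,\qquad K=J^{2J}.
\]
Note that $L=o(T)$ and $K=T^{o(1)}$. The procedure is as follows.
\begin{enumerate}[label=(\arabic*)]
\item Let $h_i\in[0,1]^J$ be the histogram of unit $i$, that is, the relative frequencies of $w_{i1},\dots,w_{iT_0}$ in the bins of $\mathcal A_J$.
\item Divide $[0,1]^J$ into $K$ cubes of side $J^{-2}$, called \emph{cells}, and place each unit in the cell containing $h_i$. Two cells are \emph{adjacent} if their closures meet. Each cell is adjacent to itself.
\item Link each occupied cell to one of its most populous adjacent cells. Also link any two adjacent cells that both contain at least $N/K$ units.
\item Let the units in each connected component form a block, and solve \eqref{eq:est}.
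\end{enumerate}
The procedure does not use $F$, $\cP$, or $\pi$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:model}--\ref{as:class} hold, that every type is relevant, and that $\log N=O(T)$. Then, for every $\varepsilon>0$, this estimator satisfies
\[
\Pr\bigl(D\le e^{\varepsilon T}NR^*+T^{\varepsilon}\lambda^{-2}\bigr)\to1 .
\]
\end{theorem}

No structure is imposed on $F$. First stages may be homogeneous, grouped, or continuously distributed. The endogeneity may follow any pattern, and some types may occur only once in the sample. The estimator competes with the oracle in each case, so the researcher need not choose a first-stage model or decide whether endogeneity can be ignored.

When $T$ is proportional to $\log N$, the bound matches Theorems \ref{thm:oracle} and \ref{thm:weak} up to arbitrarily small powers of $N$. If $NR^*\le e^{-\varepsilon T}$ and $\lambda\ge T^\varepsilon$ for some $\varepsilon>0$, applying it with $\varepsilon/2$ gives exact classification.

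\subsection{Exact classification with weak instruments}

We now exclude rare types. In return, we allow units for which the IVs are irrelevant.

\begin{assumption}\label{as:thick}
For all $g$, $P\in\cP_g$, and $r\in[1/T,1]$,
\[
\Pr\bigl(g_i^0=g,\ P_i\text{ is relevant},\ d_{TV}(P_i,P)\le r\bigr)\ge\exp(-\kappa/\sqrt r).
\]
\end{assumption}

The assumption says that every type has relevant types nearby. It holds for a suitable $\kappa$ whenever the probability on the left is bounded below by a constant times a power of $r$. It does not require $\cP_g$ to be connected or to have a small diameter.

\begin{theorem}\label{thm:exact}
Suppose that Assumptions \ref{as:model}--\ref{as:thick} hold, that $C\le\kappa$, and that $N\min\{\lambda^2,1\}\ge T^\alpha$ for some fixed $\alpha>0$. Let $\varepsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item The estimator of Section \ref{sec:blocks} satisfies $\Pr(D<Ne^{-(C-\varepsilon)T})\to1$. In particular, $\Pr(D=0)\to1$ if $\log N\le(C-\varepsilon)T$.
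\item If $\log N\ge(C+\varepsilon)T$, every estimator, including one that uses $F$, satisfies $\Pr(D\ge Ne^{-(C+\varepsilon)T})\to1$. In particular, $\Pr(D=0)\to0$.
\end{enumerate}
\end{theorem}

The threshold on $T$ is sharp, including its constant. The condition on $N\lambda^2$ is sharp up to the factor $T^\alpha$. Indeed, if $N\lambda^2\to0$, Theorem \ref{thm:weak} gives designs satisfying the other assumptions in which a fixed share of errors cannot be avoided. When $D=0$, any IV estimator computed group by group coincides with its infeasible version based on the true groups.

In design \eqref{eq:example}, take $\lambda=N^{-1/3}$ and $T=\lceil3\log_2N\rceil$. All five estimators in Section \ref{sec:example} misclassify a fixed share of the units, while block GMM misclassifies none with probability approaching one. The same conclusion holds for block GMM if $\Pi_i$ is set to zero for a random 99 percent of the units. This changes a unit's distribution by $O(\pi)=o(1/T)$, so Assumption \ref{as:thick} still holds.

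\subsection{Choice of the number of groups}

The blocks do not depend on $G$. Let $\hat Q(G')$ be the minimum in \eqref{eq:est} with $G'$ groups, so that $\hat Q(N)$ gives each block its own coefficient. Define
\[
\hat G=\min\bigl\{G':\hat Q(G')-\hat Q(N)\le K^{-2}\bigl(\hat Q(1)-\hat Q(N)\bigr)\bigr\}.
\]

\begin{theorem}\label{thm:G}
Under the conditions of Theorem \ref{thm:exact}, if $\liminf C>0$, then $\Pr(\hat G=G)\to1$.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Unit-specific fixed effects}

Suppose that $y_{it}=x_{it}'\beta^0_{g_i^0}+\eta_i+u_{it}$. The intercept is one more feature of $P_i$, so we form the blocks from the data in levels. We split the held-out periods into disjoint pairs and compute $\ell_i$ from the differences within pairs. These are $\lfloor L/2\rfloor$ independent observations free of $\eta_i$. Impose Assumption \ref{as:model}(b) and relevance on their distribution. Theorem \ref{thm:block} then holds with $\lfloor L/2\rfloor$ in place of $L$. Theorems \ref{thm:main}--\ref{thm:G} follow unchanged, because the held-out periods enter their proofs only through the criterion.

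\subsection{Short panels with normal data}

For normal data, the factor $e^{\varepsilon T}$ can be replaced by a constant. Take $L=2$. Put two units in the same block if their matrices $\sum_{t\le T-2}w_{it}w_{it}'$ agree after every entry is rounded down to an integer.

\begin{theorem}\label{thm:normal}
Suppose that Assumption \ref{as:model} holds, that every type is relevant, and that $P_i=\mathcal N(0,\Sigma_i)$ with the eigenvalues of $\Sigma_i$ in $[1/\kappa,\kappa]$. For all $N\ge1$ and $T\ge3$, block GMM with these blocks satisfies
\[
\E[D]\le c\Bigl\{NR^*+\frac{(T+\log N)^{p(p+1)/2+2}}{\lambda^2}\Bigr\}.
\]
\end{theorem}

The distribution of $\Sigma_i$ within each group is otherwise arbitrary. The designs in Theorem \ref{thm:weak} are of this form, so the power of $\lambda$ cannot be improved here either.

\section{Conclusion}\label{sec:con}

We have shown that not knowing the first stages and error distributions costs about $\lambda^{-2}$ misclassified units relative to an oracle. In the absence of rare types, it costs nothing in the error exponent once $N\lambda^2$ is large. The IVs need to be informative about large sets of similar units, and not about individual units. Extending the sharp bounds to serially dependent data and to time-varying group effects remains open.

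\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angrist, J., G. Imbens, and A. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.
\item Blum, A., and T. Mitchell (1998). Combining labeled and unlabeled data with co-training. \emph{Proceedings of COLT}, 92--100.
\item Bonhomme, S., and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item Chao, J., and N. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.
\item Choi, J., and R. Okui (2024). Latent group structure in linear panel data models with endogenous regressors. arXiv:2405.08687.
\item Cover, T., and J. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Dreveton, M., A. G\"ozeten, M. Grossglauser, and P. Thiran (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.
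\item Dzemski, A., and R. Okui (2024). Confidence set for group membership. \emph{Quantitative Economics} 15, 245--277.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability} 20, 1893--1901.
\item Ignatiadis, N., S. Saha, D. Sun, and O. Muralidharan (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{Journal of the American Statistical Association} 118, 987--999.
\item Ingster, Y., and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Koontz, W., P. Narendra, and K. Fukunaga (1976). A graph-theoretic approach to nonparametric cluster analysis. \emph{IEEE Transactions on Computers} C-25, 936--944.
\item Lee, J., Y. Jedra, A. Prouti\`ere, and S.-Y. Yun (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.
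\item Mehrabani, A. (2023). Estimation and identification of latent group structures in panel data. \emph{Journal of Econometrics} 235, 1464--1482.
\item Mikusheva, A., and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.
\item Newey, W., and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.
\item Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{Journal of Machine Learning Research} 8, 1369--1392.
\item Rivero, J. (2023). Unobserved grouped heteroskedasticity and fixed effects. arXiv:2310.14068.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium} 1, 157--163.
\item Su, L., Z. Shi, and P. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
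\item Wang, T., Q. Li, D. Bucci, Y. Liang, B. Chen, and P. Varshney (2019). K-medoids clustering of data sequences with composite distributions. \emph{IEEE Transactions on Signal Processing} 67. arXiv:1807.11620.
\end{list}

\appendix
\section{Proofs of theorems}

\subsection{Lemmas}

Under Assumption \ref{as:class}, a mixture $\nu$ of a countable dense subset of $\cP$ dominates $\cP$. Let $f_P=dP/d\nu$, let $f_P^{\otimes T}$ be the density of $T$ independent draws, and set $p_g=\int f_P^{\otimes T}F(g,dP)$. Then, for $g\ne g'$,
\begin{equation}\label{eq:Rmin}
R^*=\int\Bigl(\sum_kp_k-\max_kp_k\Bigr)d\nu^T\ge\int\min\{p_g,p_{g'}\}\,d\nu^T .
\end{equation}
Let $\bar P\in[0,1]^J$ be the vector of bin probabilities of $P$. The operators $\E_\nu[\,\cdot\mid\mathcal A_J]$ are contractions of $L^1(\nu)$ and converge to the identity at each point, by martingale convergence. The convergence is therefore uniform on totally bounded sets. Hence there are positive $\eta_T\to0$ with
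\begin{equation}\label{eq:eta}
\sup_{P\in\cP}\|f_P-\E_\nu[f_P\mid\mathcal A_J]\|_{L^1(\nu)}\le\eta_T^2 .
\end{equation}

We use four standard facts. Below, $h$, $k$, and $v$ are probability vectors on $J$ bins, and $\KL$ is the Kullback--Leibler divergence.
\begin{enumerate}[label=(F\arabic*)]
\item A sample of size $n$ has at most $(n+1)^J$ possible histograms. Under $v$, a possible histogram $h$ has probability between $(n+1)^{-J}e^{-n\KL(h\|v)}$ and $e^{-n\KL(h\|v)}$ (Cover and Thomas, 2006, Section 11.1).
\item For any set $A$ of bins, $h(A)\log(1/v(A))\le\KL(h\|v)+\log2$. This follows by merging the bins into $A$ and its complement.
\item If $\theta k\le h$ coordinatewise for some $\theta\in(0,1]$, then
\[
\theta\,\KL(k\|v)\le\KL(h\|v)-\theta\log\theta-(1-\theta)\log(1-\theta).
\]
To see this, write $h=\theta k+(1-\theta)k'$, split $\KL(h\|v)$ accordingly, and bound $h$ from below by $\theta k$ or $(1-\theta)k'$ inside the logarithm.
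\item If $Y_1,\dots,Y_q$ are independent and the event $E_l$ is determined by $\{Y_j\}_{j\ne l}$, then $\Pr(\bigcap_lE_l)^{q-1}\le\prod_l\Pr(E_l)$. This is the Loomis--Whitney inequality for product measures (Finner, 1992).
\end{enumerate}

The first lemma says that two distributions that can produce nearby histograms can also produce the same full sample, at almost no extra cost in probability.

\begin{lemma}\label{lem:overlap}
Suppose that Assumption \ref{as:class} holds. Fix $M>0$ and a sequence $\xi_T\to0$. Uniformly over $P,P'\in\cP$ and probability vectors $h,h'$ with $\|h-h'\|_1\le\xi_T$, $\KL(h\|\bar P)\le M$, and $\KL(h'\|\bar P')\le M$,
\[
\int\min\bigl\{e^{T\KL(h\|\bar P)}f_P^{\otimes T},\ e^{T\KL(h'\|\bar P')}f_{P'}^{\otimes T}\bigr\}\,d\nu^T\ge e^{-o(T)} .
\]
\end{lemma}

The next two lemmas concern the blocks of Section \ref{sec:blocks}.

\begin{lemma}\label{lem:pure}
Suppose that Assumptions \ref{as:model}--\ref{as:class} hold. For every $\varepsilon>0$ and $M\ge1$, we have $\E[U]\le N(e^{\varepsilon T}R^*+e^{-MT})$ for all large $T$.
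\end{lemma}

\begin{lemma}\label{lem:large}
Suppose that Assumptions \ref{as:model} and \ref{as:thick} hold and that $N\ge T^\alpha$ for some $\alpha>0$. With probability approaching one, every block contains at least $N/K$ relevant units.
\end{lemma}

\begin{lemma}\label{lem:exp}
Suppose that Assumptions \ref{as:model}--\ref{as:thick} hold and that $C\le\kappa$. Then $R^*=e^{-CT+o(T)}$.
\end{lemma}

\subsection{Proofs of lemmas}

\subsubsection*{Proof of Lemma \ref{lem:overlap}}

For a bin $a$ with $P(a)>0$, let $f_{P,a}=f_P\mathbf 1_a/P(a)$ be the conditional density. Call $a$ \emph{good for $P$} if $P(a)>0$ and $\|f_{P,a}-\mathbf 1_a/\nu(a)\|_{L^1(\nu)}\le\eta_T$. By \eqref{eq:eta} and Markov's inequality, the other bins have $P$-probability at most $\eta_T$. By (F2), their $h$-probability is at most $(M+\log2)/\log(1/\eta_T)=o(1)$. The same holds for $P'$ and $h'$. If $a$ is good for both distributions, then
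\begin{equation}\label{eq:bin}
\int\min\{f_{P,a},f_{P',a}\}\,d\nu\ge1-\eta_T .
\end{equation}

Let $A$ be the set of bins that are good for both and have $\min\{h_a,h'_a\}\ge J^{-2}$. Then
\[
s\equiv\sum_{a\in A}\min\{h_a,h_a'\}\ge1-\xi_T-J^{-1}-o(1).
\]
Round the numbers $\min\{h_a,h'_a\}/s$, $a\in A$, up or down to multiples of $1/T$, keeping their sum equal to one. This gives a possible histogram $k$ for $T$ draws, supported on $A$, with
\[
k_a\le(1/s+J^2/T)\min\{h_a,h_a'\}.
\]
The factor in parentheses tends to one. By (F3),
\begin{equation}\label{eq:k}
\KL(k\|\bar P)\le\KL(h\|\bar P)+o(1),\qquad \KL(k\|\bar P')\le\KL(h'\|\bar P')+o(1).
\end{equation}

On a product of bins $a_1\times\dots\times a_T$ with histogram $k$, we have $f_P^{\otimes T}=\prod_aP(a)^{Tk_a}\prod_tf_{P,a_t}(w_t)$, and similarly for $P'$. The first product is the same for all such sequences of bins. Integrate using \eqref{eq:bin}, sum over the sequences, and apply (F1). The integral in the lemma is then at least
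\[
(1-\eta_T)^T(T+1)^{-J}\min\bigl\{e^{T[\KL(h\|\bar P)-\KL(k\|\bar P)]},\ e^{T[\KL(h'\|\bar P')-\KL(k\|\bar P')]}\bigr\}.
\]
This is at least $e^{-o(T)}$ by \eqref{eq:k}. All the $o(\cdot)$ terms depend only on $M$, $\xi_T$, $\eta_T$, and $T$. \qed

\subsubsection*{Proof of Lemma \ref{lem:pure}}

For a cell $\Gamma$, let $\mu_g(\Gamma)=\Pr(g_i^0=g,\ h_i\in\Gamma)$. Put $M_1=M+1$ and $\rho=e^{\varepsilon T/2}R^*+e^{-M_1T}$.

\emph{Step 1.} We show that, for large $T$, all adjacent cells $\Gamma,\Gamma'$ and all $g\ne g'$ satisfy
\begin{equation}\label{eq:adj}
\rho_0\equiv\min\{\mu_g(\Gamma),\mu_{g'}(\Gamma')\}\le\rho .
\end{equation}
We may assume that $\rho_0\ge e^{-M_1T}$. By (F1), some histogram $h\in\Gamma$ satisfies
\[
\int e^{-T_0\KL(h\|\bar P)}F(g,dP)\ge\rho_0(T+1)^{-J}.
\]
Because $T_0\ge T/2$, distributions with $\KL(h\|\bar P)>4M_1$ contribute at most $e^{-2M_1T}$. This is less than half of the right-hand side for large $T$. For the other distributions, replacing $T_0$ by $T$ costs a factor of at most $e^{4M_1L}=e^{o(T)}$. Hence the measure
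\[
e^{-T\KL(h\|\bar P)}\mathbf 1\{\KL(h\|\bar P)\le4M_1\}\,F(g,dP)
\]
has mass at least $\rho_0e^{-o(T)}$. Normalizing it to a probability measure $\Lambda$, we obtain
\[
p_g\ge\rho_0e^{-o(T)}\int e^{T\KL(h\|\bar P)}f_P^{\otimes T}\,\Lambda(dP).
\]
The same argument bounds $p_{g'}$ using some $h'\in\Gamma'$ and $\Lambda'$. Adjacency gives $\|h-h'\|_1\le2/J$. The minimum of two averages is at least the average of the minimum under $\Lambda\otimes\Lambda'$. Thus \eqref{eq:Rmin} and Lemma \ref{lem:overlap} give $R^*\ge\rho_0e^{-o(T)}$, uniformly over the cells. This proves \eqref{eq:adj}.

\emph{Step 2.} Say that $\Gamma$ has \emph{color} $g$ if $\mu_g(\Gamma)>\rho$. By \eqref{eq:adj}, a cell has at most one color, and adjacent colored cells have the same color. Call unit $i$ \emph{stray} if its cell does not have color $g_i^0$. The number $V$ of stray units satisfies $\E[V]\le GKN\rho$. We claim that $U\le2KV$.

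The claim is immediate if $V\ge N/K$. Otherwise, call a cell \emph{full} if it contains more than $V$ units. A full cell contains a unit that is not stray, so it has a color. Links of the second kind in step (3) join full cells. A link of the first kind that starts at a full cell ends at a full cell.

A path of distinct cells between two full cells therefore contains only full cells. Indeed, a maximal stretch of $j\ge1$ other cells would involve $j+1$ links. Each would have to be the link of the first kind starting at one of those $j$ cells, which is impossible.

All full cells in a block thus have the same color. Deleting the stray units and the units outside full cells leaves each block within one group, so $U\le V+KV$. It follows that $\E[U]\le2GK^2N\rho$, and $K=T^{o(1)}$ completes the proof. \qed

\subsubsection*{Proof of Lemma \ref{lem:large}}

Let $\delta=J^{-2}$. Let $\Gamma^+$ be the union of the at most $3^J$ cells adjacent to $\Gamma$. It contains every point of $[0,1]^J$ at sup-norm distance less than $\delta$ from $\Gamma$. Write $n(\cdot)$ for the number of units in a set of cells.

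Call an occupied cell a \emph{peak} if no adjacent cell is more populous. A most populous cell of a block is a peak, because its link of the first kind stays in the block. Call a cell \emph{near} if it is within sup-norm distance $\delta/2$ of $\bar P$ for some $P\in\bigcup_g\cP_g$, and \emph{far} otherwise.

\emph{Step 1: far cells are not peaks.} Fix a far cell $\Gamma$ and $P\in\bigcup_g\cP_g$. Split the $T_0$ periods into $q=2J^2$ segments, each shorter than $\delta T_0$. Let $E_l$ be the event that the histogram can be brought into $\Gamma$ by changing only the bins of the observations in segment $l$. Then $\{h_i\in\Gamma\}\subseteq E_l\subseteq\{h_i\in\Gamma^+\}$, and (F4) gives
\[
{\Pr}_P(h_i\in\Gamma^+)\ge{\Pr}_P(h_i\in\Gamma)^{1-1/q}.
\]
By Hoeffding's inequality, $\Pr_P(h_i\in\Gamma)\le2Je^{-T_0\delta^2/2}$. Since $T/J^6$ is of larger order than $\sqrt T$, for large $T$ we have
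\[
{\Pr}_P(h_i\in\Gamma)\le e^{-\sqrt T}\,{\Pr}_P(h_i\in\Gamma^+).
\]
This inequality is preserved by integrating over $F$. Given $n(\Gamma^+)$, the count $n(\Gamma)$ is therefore binomial with success probability at most $e^{-\sqrt T}$. A peak has $n(\Gamma)\ge3^{-J}n(\Gamma^+)>0$. By Markov's inequality, the probability that some far cell is a peak is at most $K3^Je^{-\sqrt T}\to0$.

\emph{Step 2: near peaks belong to large blocks.} Let $\Gamma$ be within $\delta/2$ of $\bar P$. By Assumption \ref{as:thick}, a unit is relevant and has $d_{TV}(P_i,P)\le\delta/4$ with probability at least $\psi=e^{-2\kappa J}$. For large $T$, such a unit has $\|h_i-\bar P_i\|_\infty<\delta/4$ with probability at least $1/2$, and then $h_i\in\Gamma^+$.

By the binomial Chernoff bound, $\Gamma^+$ contains at least $N\psi/4$ relevant units for every near $\Gamma$, except with probability $Ke^{-N\psi/16}$. This tends to zero because $N\ge T^\alpha$ and $\psi=T^{-o(1)}$. For large $T$, some cell $\Gamma'$ adjacent to $\Gamma$ then contains at least $N\psi/(4\cdot3^J)\ge N/K$ relevant units. If $\Gamma$ is a peak, then $n(\Gamma)\ge n(\Gamma')\ge N/K$, so $\Gamma'$ is in the block of $\Gamma$. Every block contains a peak, which proves the lemma. \qed

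\subsubsection*{Proof of Lemma \ref{lem:exp}}

\emph{Upper bound.} Let $I_g(h)=\inf_{P\in\cP_g}\KL(h\|\bar P)$. For $P$ and $P'$ in different groups, the inequality $\min\{a,b\}\le a^sb^{1-s}$ gives $\int\min\{f_P^{\otimes T},f_{P'}^{\otimes T}\}\,d\nu^T\le e^{-CT}$. Apply Lemma \ref{lem:overlap} with $h=h'$ and $M=\kappa+1$. It follows that
\[
\max\{I_g(h),I_{g'}(h)\}\ge C-o(1)
\]
uniformly in $h$ and $g\ne g'$. Assign a unit to a group that minimizes $I_g$ at its $T$-period histogram. A unit in group $g$ is misclassified only at histograms with $I_g(h)\ge C-o(1)$. By (F1), $R^*\le(T+1)^Je^{-CT+o(T)}$.

\emph{Lower bound.} Choose $P\in\cP_g$ and $P'\in\cP_{g'}$ with $g\ne g'$ and $C(P,P')\le C+1/T$. For $0<s<1$,
\[
\min_h\bigl\{s\KL(h\|\bar P)+(1-s)\KL(h\|\bar P')\bigr\}=-\log\sum_aP(a)^sP'(a)^{1-s}\le C(P,P'),
\]
where the last step is H\"older's inequality within each bin. The minimax theorem, applied to vectors $h$ on the common support of $\bar P$ and $\bar P'$, yields an $h$ for which both divergences are at most $C+1/T$.

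Let $d_{TV}(P_1,P)\le J^{-2}$. The bins with $P_1(a)<(1-1/J)P(a)$ have $P$-probability at most $1/J$, and hence $h$-probability $o(1)$ by (F2). Let $k$ be $h$ conditioned on the other bins. Then $\|k-h\|_1=o(1)$, and (F3) gives
\[
\KL(k\|\bar P_1)\le\KL(k\|\bar P)-\log(1-1/J)\le C+o(1).
\]
The same construction applies to $P_1'$ within $J^{-2}$ of $P'$. Lemma \ref{lem:overlap} gives $\int\min\{f_{P_1}^{\otimes T},f_{P_1'}^{\otimes T}\}\,d\nu^T\ge e^{-CT-o(T)}$ uniformly over such pairs in $\cP$. By Assumption \ref{as:thick}, the two neighborhoods have mass at least $e^{-\kappa J}$ under $F(g,\cdot)$ and $F(g',\cdot)$. Averaging over them and using \eqref{eq:Rmin} gives $R^*\ge e^{-CT-o(T)}$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Fix a permutation $\sigma$, and let $D_\sigma=\#\{i:\hat g_i\ne\sigma(g_i^0)\}$. Condition on $X_1,\dots,X_N$ and on any randomization used by the estimator. The $g_i^0$ are then independent, and unit $i$ is counted in $D_\sigma$ with probability at least $r_i=1-\max_g\Pr(g_i^0=g\mid X_i)$. Since $1-e^{-1}\ge1/2$,
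\[
\E[e^{-D_\sigma}]\le\E\prod_i(1-r_i/2)=(1-R/2)^N\le e^{-NR/2}.
\]
Markov's inequality gives $\Pr(D_\sigma\le NR/4)\le e^{-NR/4}$. Sum over $\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:weak}}

\emph{The designs.} Set $\beta_1^0=1$, $\beta_2^0=-1$, and $\beta_g^0=g$ for $g\ge3$. Let $n=\min\{N/(G+1),1/(120\lambda^2)\}$, so that $n\to\infty$. Each unit draws a class $k_i\in\{0,1,\dots,G\}$. Class $0$ has probability $n/N$, and the other classes share the rest equally. Class $k\ge1$ belongs to group $k$. Under $F_j$, class $0$ belongs to group $j$. Let $\Pi_i=\pm\pi$ with independent fair signs, and let
\[
(y_{it},x_{it})'=\Pi_iz_{it}(\beta^0_{g_i^0},1)'+6^{k_i}e_{it},\qquad (z_{it},e_{it}')'\sim\mathcal N(0,I_3).
\]
Then $M_{P_i}=\Pi_i$, and Assumptions \ref{as:model}--\ref{as:class} hold for $\pi\le1$ and large $\kappa$. If $N\lambda^2\to0$, each of the $2(G+1)$ types eventually has probability $1/(2G+2)$, so Assumption \ref{as:thick} holds as well.

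Two bivariate normal laws with covariances $\sigma^2I_2$ and $\sigma'^2I_2$ satisfy $\int\sqrt{ff'}\le2\sigma\sigma'/(\sigma^2+\sigma'^2)$. Conditioning on $z_{it}$, types in different classes therefore satisfy $\int\sqrt{ff'}\le12/37<e^{-1}$. Hence
\[
R^*\le\sum_{g<g'}\int\sqrt{p_gp_{g'}}\le(G+1)e^{-T}.
\]
The last step uses subadditivity of the square root, and the fact that the square roots of the type probabilities sum to at most $\sqrt{2(G+1)}$.

\emph{The designs are close.} Let $\mathbb P_j$ be the joint law of the data and the classes under $F_j$. Let $\mathbb P_0$ be the law obtained by setting $\Pi_i=0$ in class $0$. The likelihood ratio of $\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$ to $\mathcal N(0,I)$ has second moment $\cosh\|a\|^2$. Thus, for $j=1,2$,
\[
1+\chi^2(\mathbb P_j\|\mathbb P_0)=\Bigl[1+\frac nN\Bigl\{\E\cosh\Bigl(2\pi^2\sum_tz_{it}^2\Bigr)-1\Bigr\}\Bigr]^N .
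\]
By convexity, the expectation is at most
\[
\E\cosh(2\lambda z_{i1}^2)=\tfrac12\{(1-4\lambda)^{-1/2}+(1+4\lambda)^{-1/2}\}\le1+7\lambda^2
\]
for small $\lambda$. It follows that $\chi^2\le e^{7/120}-1<1/16$. Since $d_{TV}\le\frac12\sqrt{\chi^2}$, we obtain $d_{TV}(\mathbb P_1,\mathbb P_2)\le1/4$.

\emph{The memberships differ.} Let $\gamma^j$ be the memberships implied by the classes under $F_j$. With probability approaching one, every class has at least $n/2$ units. Then $D(\gamma^1,\gamma^2)\ge n/2$, because the identity mismatches class $0$ and any other permutation mismatches some class $k\ge1$. By the triangle inequality, $D(\hat\gamma,\gamma^j)\ge n/4$ for at least one $j$. Therefore
\[
\sum_{j=1,2}\mathbb P_j\bigl(D(\hat\gamma,\gamma^j)\ge n/4\bigr)\ge1-d_{TV}(\mathbb P_1,\mathbb P_2)-o(1)\ge\tfrac34-o(1).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:example}}

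Let $s_i=\beta^0_{g_i^0}+\tau_i$. It takes the values $-3,-1,1,3$, which belong to groups $2,1,2,1$. Given $z_{it}$ and the type, $(x_{it},y_{it})'$ is normal with mean $\Pi_iz_{it}(1,\beta^0_{g_i^0})'$ and covariance
\[
\Omega(s_i)=\begin{pmatrix}1&s_i\\ s_i&1+s_i^2\end{pmatrix}.
\]

(a) Let $Z=\sum_tz_{it}^2$. It is independent of the type, and $\Pr(Z\le2T)\ge1/2$. Given $Z$ and the type, $Z^{-1/2}\sum_tz_{it}(x_{it},y_{it})'$ is normal with covariance $\Omega(s_i)$. If $Z\le2T$, its mean has squared norm at most $4\lambda$. Its density on $[0,1]^2$ is then at least $e^{-c(1+\lambda)}$ for every type. After increasing $c$, the error rate $R$ of the IV moments is at least $4e^{-c(1+\lambda)}$. Apply Theorem \ref{thm:oracle}.

(b) The estimator assigns each unit to the fitted coefficient nearest to its own least squares slope. It therefore splits the slopes at a threshold. All but $o_p(N)$ slopes are within $1/2$ of $s_i$. Apart from those units, any threshold leaves either all units with $s_i<0$ or all units with $s_i>0$ on one side. Each of these two sets contains $N/4+o_p(N)$ units of each group.

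(c) We have $\det\Omega(s)=1$ and $\det\{(\Omega(s)+\Omega(s'))/2\}=1+(s-s')^2/4$. For types in different groups, $|s-s'|\ge2$, so $\int\sqrt{ff'}\le2^{-1/2}$. This bounds $C$. There are 16 such pairs and each type has probability $1/8$, so $R^*\le\int\sqrt{p_1p_2}\le2\cdot2^{-T/2}$. \qed

\subsection{Proof of Theorem \ref{thm:block}}

All expectations in this proof are conditional on $\cF$.

\emph{Step 1: the noise.} Let $W_{it}=z_{it}(y_{it},x_{it}')$ and
\[
A_i=\frac1{L(L-1)}\sum_{s\ne t}W_{is}'W_{it},
\]
with the sum over held-out periods. Then $\ell_i(b)=(1,-b')A_i(1,-b')'$. Write $W_{it}=\mu_i+e_{it}$, where $\mu_i=M_{P_i}(\beta^0_{g_i^0},I_d)$ satisfies $\|\mu_i\|\le c\pi$. The $e_{it}$ are independent and centered, with $\E\|e_{it}\|^2\le\kappa$. We have
\[
A_i-\mu_i'\mu_i=\frac1L\sum_t(\mu_i'e_{it}+e_{it}'\mu_i)+\frac1{L(L-1)}\sum_{s<t}(e_{is}'e_{it}+e_{it}'e_{is}).
\]
The summands are centered and uncorrelated, so $\E\|A_i-\mu_i'\mu_i\|^2\le c(\pi^2/L+1/L^2)=c\pi^4\omega$. For a block $B$ with $n_B$ units, define
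\[
Z_B=\pi^{-2}\Bigl\|\sum_{i\in B}(A_i-\mu_i'\mu_i)\Bigr\|,\qquad \Xi=\sum_B\frac{Z_B^2}{n_B}.
\]
Independence across units gives $\E[\Xi]\le c\hat K\omega$.

\emph{Step 2: the criterion.} Let $g_B$ be a most frequent group in $B$, and let $U_B$ be the number of its other units, so that $U=\sum_BU_B$. Put $b_B^*=\beta^0_{g_B}$. For any block coefficients $b=\{b_B\}$ with $\|b_B\|\le\kappa$, define
\[
Q(b)=\sum_B\sum_{i\in B}\ell_i(b_B),\qquad S(b)=\sum_Bn_B\|b_B-b_B^*\|^2 .
\]
Let $\bar Q(b)$ be $Q(b)$ with each $A_i$ replaced by $\mu_i'\mu_i$. Block $B$ has at least $\varrho n_B-U_B$ relevant units from group $g_B$. Hence
\[
\varrho S(b)-4\kappa^2U\le\pi^{-2}\bar Q(b)\le4\kappa^4N,\qquad 0\le\pi^{-2}\bar Q(b^*)\le4\kappa^4U.
\]
Moreover, by the Cauchy--Schwarz inequality,
\[
\pi^{-2}\bigl|Q(b)-Q(b^*)-\bar Q(b)+\bar Q(b^*)\bigr|\le c\sum_BZ_B\|b_B-b_B^*\|\le c\sqrt{\Xi\,S(b)}.
\]
Combining these bounds gives, for all $b$ simultaneously,
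\begin{equation}\label{eq:basic}
\frac\varrho2S(b)-c\Bigl(U+\frac\Xi\varrho\Bigr)\le\frac{Q(b)-Q(b^*)}{\pi^2}\le c(N+\Xi).
\end{equation}
The coefficients $b^*$ are feasible in \eqref{eq:est}, so the fitted block coefficients $\hat b$ satisfy $Q(\hat b)\le Q(b^*)$. Therefore
\[
\hat S\equiv\sum_i\|\hat\beta_{\hat g_i}-\beta^0_{g_i^0}\|^2\le S(\hat b)+4\kappa^2U\le c\Bigl(\frac U\varrho+\frac\Xi{\varrho^2}\Bigr).
\]

\emph{Step 3: the labels.} It remains to show that $D+Nd_H(\hat\beta,\beta^0)^2\le c\hat S$. This is immediate if $\hat S\ge N/(18\kappa^3)$. Otherwise, let $\hat\beta_{\sigma(g)}$ be a fitted coefficient nearest to $\beta_g^0$. Each group has at least $N/(2\kappa)$ units, so
\[
\|\hat\beta_{\sigma(g)}-\beta^0_g\|^2\le2\kappa\hat S/N<1/(9\kappa^2).
\]
By Assumption \ref{as:model}(c), $\sigma$ is a permutation, and so $d_H(\hat\beta,\beta^0)^2\le2\kappa\hat S/N$. Every unit with $\hat g_i\ne\sigma(g_i^0)$ contributes at least $4/(9\kappa^2)$ to $\hat S$. Hence $D\le c\hat S$. \qed

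\subsection{Proof of Theorem \ref{thm:main}}

Every group has at least $N/(2\kappa)$ units, except with probability $Ge^{-N/(8\kappa)}$. We have $\varrho=1$, $\hat K\le K$, and $\omega\le J^2(\lambda^{-1}+\lambda^{-2})$. Since $\log N=O(T)$, we can fix $M$ with $Ne^{-MT}\le1/T$. Theorem \ref{thm:block}, Lemma \ref{lem:pure}, and Markov's inequality show that, with probability approaching one,
\[
D\le J\bigl\{e^{\varepsilon T/2}NR^*+T^{-1}+KJ^2(\lambda^{-1}+\lambda^{-2})\bigr\}.
\]
Now $KJ^3\lambda^{-1}\le\frac14+K^2J^6\lambda^{-2}$, and $J$ and $K$ are $T^{o(1)}$. For large $T$, it follows that
\[
D\le\tfrac12+\tfrac12\bigl(e^{\varepsilon T}NR^*+T^\varepsilon\lambda^{-2}\bigr).
\]
Either $D=0$, or $D\ge1$ and so $D\le2D-1$. The claimed bound holds in both cases. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

(a) Lemmas \ref{lem:pure} and \ref{lem:exp}, with $M=\kappa$, give
\begin{equation}\label{eq:EU}
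\E[U]\le2Ne^{-(C-\varepsilon/2)T}
\end{equation}
for large $T$. By Lemma \ref{lem:large}, with probability approaching one, every block has at least $N/K$ units and $\varrho\ge1/K$. Also, $\omega\le2J^2NT^{-\alpha}$. Theorem \ref{thm:block} and Markov's inequality then give, with probability approaching one,
\[
D\le J(KU+K^3\omega)\le JKU+\frac N{4K}.
\]
If $D\ge N/(2K)$, this implies $D\le2JKU$. If $D<N/(2K)$, then under the best permutation a strict majority of every block is labeled correctly, so $D=U$. Thus $D\le2JKU$ in both cases. The result follows from \eqref{eq:EU} and Markov's inequality.

(b) By Lemma \ref{lem:exp}, $NR^*/4\ge e^{\varepsilon T/2}Ne^{-(C+\varepsilon)T}$ for large $T$, and the right-hand side diverges. Apply Theorem \ref{thm:oracle}. \qed

\subsection{Proof of Theorem \ref{thm:G}}

We use the notation from the proof of Theorem \ref{thm:block}. The bounds in the preceding proof give $\varrho\ge1/K$ with probability approaching one, and $U+K\Xi=o_p(N/K^4)$. Let $\Delta(G')=\pi^{-2}\{\hat Q(G')-\hat Q(N)\}$. Since $\hat Q(N)\le\hat Q(G)\le Q(b^*)$, the lower bound in \eqref{eq:basic} gives $\Delta(G)=o_p(N/K^4)$.

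If $G'<G$, some $\beta^0_g$ is at distance at least $1/(2\kappa)$ from all $G'$ coefficients. The blocks with $g_B=g$ contain at least $N/(2\kappa)-U$ units, so $S(b)\ge N/c$. By \eqref{eq:basic}, $N/(cK)\le\Delta(G')\le cN$ with probability approaching one. Hence $\Delta(G')/\Delta(1)\ge1/(c^2K)>K^{-2}$ for $G'<G$, while $\Delta(G)/\Delta(1)=o_p(K^{-3})$. \qed

\subsection{Proof of Theorem \ref{thm:normal}}

Let $p_g^-$ be the joint Lebesgue density of $\{g_i^0=g\}$ and the first $T-2$ observations. Let $R^-=\int\min_k\sum_{g\ne k}p^-_g$ be the corresponding oracle error rate. Every admissible normal density is at least $\kappa^{-p}$ times the density of $\mathcal N(0,I_p/\kappa)$. Applying this to the last two observations and integrating them out gives $R^*\ge\kappa^{-2p}R^-$.

Take two samples of $T-2$ periods whose matrices $H=\sum_tw_tw_t'$ and $\tilde H$ have the same rounded value. For every admissible $\Sigma$, their log-likelihoods differ by $\frac12|\operatorname{tr}\Sigma^{-1}(H-\tilde H)|\le\kappa p^2/2$. The same bound holds for each $\log p_g^-$. For each rounded value, fix one sample and give its oracle label to all samples with that value. This rule is constant on blocks and has error rate at most $e^{\kappa p^2}R^-$. Hence $\E[U]\le cNR^*$.

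Since $\operatorname{tr}H$ is stochastically smaller than $\kappa\chi^2_{pT}$, we have $\Pr(\operatorname{tr}H>c(T+\log N))\le1/N$. Every entry of $H$ is at most $\operatorname{tr}H$ in absolute value. Therefore $\E[\hat K]\le c(T+\log N)^{p(p+1)/2}$.

Finally, relevance and Assumption \ref{as:model}(b) imply $\pi^2\le\kappa$, so $\omega\le c\pi^{-4}=cT^2\lambda^{-2}$. Apply Theorem \ref{thm:block} with $\varrho=1$. The event that some group has fewer than $N/(2\kappa)$ units adds at most $GNe^{-N/(8\kappa)}\le c\pi^{-4}$ to $\E[D]$. \qed

\end{document}
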